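# Mutual Policy Teaching: Efficient and Tractable Equilibria in Every Stochastic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy teaching, a party that cannot dictate an agent's actions attaches rewards to them. We study what happens when every participant in a general-sum stochastic game can do this. All incentives are voluntary and nonnegative, and they last for one period. We show that if offers are made along a fixed chain, then every stationary equilibrium maximizes total value, all such equilibria give the same payoffs, and these payoffs can be computed in time polynomial in the size of the game, $1/(1-\gamma)$ and $\log(1/\epsilon)$. This holds for any number of players and with simultaneous moves. Without incentives, finding a stationary equilibrium is PPAD-hard even for a constant discount factor $\gamma$.

We also study turn-based games in which everyone pays the acting agent directly. An efficient equilibrium always exists. Finding one reduces to solving MDPs when there is one agent, and to a zero-sum game when there are two, however many interested parties there are. With three players, the problem is polynomial for $\gamma<1/2$ and PPAD-complete for $\gamma>1/2$.

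## Introduction

An agent's behavior seldom matters to just one party. Several divisions of a firm want the attention of the same user. Delivery fleets care about one another's routes. Neighboring farms care how much water each of them draws. None of these parties can command the others, but each can offer to pay.

Zhang and Parkes (2008) introduced value-based policy teaching for one interested party and one agent in a Markov Decision Process (MDP). They placed it within a program of *environment design*, in which behavior is influenced without enforcing an outcome. The first two directions they left open are multiple interested parties and multiple agents. Behind both is a dynamic form of the question of Coase (1960): if self-interested parties can all teach one another, do they arrive at the policy that is best for the group, and can the necessary incentives be found?

There are reasons to expect a negative answer. Voluntary side payments can fail to produce efficiency even in a one-shot prisoner's dilemma (Jackson and Wilkie 2005). Stationary equilibria of stochastic games are PPAD-hard to approximate even with two players who take turns and a constant discount factor (Daskalakis, Golowich, and Zhang 2023; see also Jin, Muthukumar, and Sidford 2023). Adding payments only enlarges the game.

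We show that the answer depends on how offers are organized. In the *chain protocol*, each player may make an offer to the next, and the last player may suggest actions and attach rewards to them. There are no fines and no outside subsidy, and anyone may ignore a suggestion. Theorem 1 shows that this makes every stochastic game efficient, with unique equilibrium values that value iteration finds quickly. The reason is that, once total value is fixed, each player's value depends only on its own continuation values and on those of the players before it. The general-sum fixed point problem becomes a triangular system of contractions.

We then consider the *direct protocol*, in which all players simultaneously offer incentives to whoever is about to act. Theorem 2 gives an efficient equilibrium, and a polynomial-time algorithm for any number of parties teaching one agent. Theorem 3 shows that this protocol becomes intractable with three agents as the discount factor crosses $1/2$.

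### Related Work

Computational work on incentives in MDPs has concentrated on a single principal (Ben-Porat et al. 2024; Ivanov et al. 2024). Several principals with one agent are the subject of common agency. Bernheim and Whinston (1986) introduced the *truthful* offers used in Theorem 2. Bergemann and Välimäki (2003) characterized truthful Markov equilibria of dynamic common agency and established their efficiency properties. For one agent, our contribution is the algorithm.

The closest precedent for the efficiency and uniqueness in Theorem 1 is Dutta and Siconolfi (2019). They obtain both properties from short-term transfers in asynchronous games, where players move one at a time. The idea that sequential offers make each proposer a residual claimant comes from this literature (see also Prat and Rustichini 1998). We combine it with the device of Monderer and Tennenholtz (2003), who make obedience dominant through promises that never have to be paid. To our knowledge, the result for arbitrary simultaneous-move stochastic games, the polynomial-time algorithm, and the complexity classification of the direct protocol are new.

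Other routes to efficiency use stronger instruments. Implementation theory lets a planner impose outcomes or taxes (Moore and Repullo 1988; Varian 1994). Christoffersen, Haupt, and Hadfield-Menell (2023) use a contract that covers the whole horizon and can penalize its signatories. Its terms depend on an equilibrium of the original game. Cooperative solution concepts prescribe the side payments (Sodomka et al. 2013; Chen et al. 2026). Here every payment is an equilibrium choice of the player who makes it.

## Problem Definition

A stochastic game has players $1,\dots,n$ with $n\ge2$, a finite state set $S$, finite action sets $A_i(s)$, and a discount factor $\gamma\in(0,1)$. A joint action $a\in A(s)=\prod_iA_i(s)$ gives player $i$ the reward $G_i(s,a)$, with $|G_i|\le R_{max}$. The next state is drawn from $P_{s,a}$. All data are rational, explicitly listed, and known to the players.

Each player maximizes expected discounted reward, plus payments received, minus payments made. This is the net-of-cost objective of Zhang and Parkes, with incentives attached to actions. Let $V^*$ be the optimal value function of the MDP with joint actions and reward $\sum_iG_i$. Play is *efficient* if it attains $V^*$ from every state.

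**Definition 1.** In the *chain protocol*, each period has three steps. A *plan* consists of a distribution $x$ on joint actions and payments $b_i(a,a')\ge0$ from player $n$ to each $i<n$, due when $a$ is suggested and $a'$ is played.

1. For $j=1,\dots,n-1$ in order, player $j$ publicly names a plan and a nonnegative amount that it will pay to player $j+1$ if that plan is adopted.
2. Player $n$ publicly adopts any plan.
3. A suggestion $a\sim x$ is drawn, and each player $i$ privately learns $a_i$. All players then choose their actions freely and simultaneously, and the promised payments are made.

For $Q=(Q_1,\dots,Q_n)$, let $\Gamma(Q)$ denote this one-period game when the played action $a$ is worth $Q_i(a)$ to player $i$. A *history* $h$ is the sequence of states and played joint actions so far, ending in the current state $s$.

**Definition 2.** An *equilibrium* consists of a bounded function $W$ from histories to $\mathbb R^n$ and, for each $h$, a subgame-perfect equilibrium of $\Gamma(Q^W(h,\cdot))$ with expected payoffs $W(h)$, where

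$$Q_i^W(h,a)=G_i(s,a)+\gamma\sum_{s'}P_{s,a}(s')\,W_i(h,a,s'). \tag{1}$$

It is *stationary* if everything depends on $h$ only through $s$.

By the one-shot deviation principle, these are subgame-perfect equilibria of the infinite game. Randomization is allowed, as are trigger strategies based on past actions. The definition excludes strategies that condition on the offers, plans or suggestions of earlier periods. In an *$\epsilon$-equilibrium*, no deviation gains more than $\epsilon$ in any subgame.

**Theorem 1.** *For every stochastic game under the chain protocol:*

*(a) There is a stationary equilibrium in which a deterministic policy is played.*

*(b) Every equilibrium is efficient. All equilibria have the same value function $W^*$, and it depends only on the current state.*

*(c) In time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\epsilon)$, one can compute $W^*$ to within $\epsilon$. In the same time one can compute the offers, plan and joint action at every state of a stationary $\epsilon$-equilibrium whose policy is exactly efficient.*

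Part (c) computes what is played at every state. If a deviator introduces a plan under which obedience is not an equilibrium, any Nash equilibrium of the finite game in step 3 completes the strategies. When only one player acts at each state, this completion also takes polynomial time.

## Teaching along a Chain

We first solve one period and then show that the solution defines a contraction.

### One Period

Fix $Q$ and write $Q_0=\sum_{i=1}^nQ_i$. For a distribution $x$ on joint actions, let

$$M_i(x)=\sum_{a_i}\max_{c\in A_i}\sum_{a_{-i}}x(a_i,a_{-i})\,Q_i(c,a_{-i}).$$

This is what player $i$ obtains, without payments, by seeing $a_i$ and best responding. Define

$$f_j=\max_x\Big[\mathbb E_xQ_0-\sum_{1\le i<j}M_i(x)\Big]\quad(1\le j\le n),\qquad f_{n+1}=0, \tag{2}$$

$$\operatorname{val}_j(Q)=f_j-f_{j+1}. \tag{3}$$

Each $f_j$ is the value of a linear program of polynomial size, with one auxiliary variable for each maximum in $M_i$.

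Let $u_i$ be player $i$'s expected payoff from step 3. It includes the plan's payments and excludes the offers of step 1. Put $F_j=\sum_{i\ge j}u_i$.

**Lemma 1.** *After any plan, every Nash equilibrium of step 3 has $F_j\le f_j$ for all $j$.*

*Proof.* Let $x'$ be the distribution of the played joint action. A player $i<n$ can apply any function to the action it was about to play. The plan never charges it anything, so $u_i\ge M_i(x')$. Payments cancel in the total, so $\sum_iu_i=\mathbb E_{x'}Q_0$. Subtracting the inequalities for $i<j$ gives the claim. □

**Lemma 2.** *For every $x$ and $\delta\ge0$ there is a plan $y(x,\delta)$ under which obedience is an equilibrium of step 3, with*

$$F_j=\mathbb E_xQ_0-\sum_{1\le i<j}\big(M_i(x)+\delta\big)\quad\text{for all }j.$$

*If $\delta>0$, then all players obey with probability one in every equilibrium of step 3.*

*Proof.* Let $\rho=\max_{1\le i\le n}(\max Q_i-\min Q_i)$. For each suggestion $a_i$ of positive probability, let

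$$r_i(a_i)=\max_c\mathbb E_x\big[Q_i(c,a_{-i})-Q_i(a)\mid a_i\big]\in[0,\rho].$$

The plan draws suggestions from $x$. It pays player $i<n$:

- nothing, if $i$ disobeys;
- $r_i(a_i)+\delta$, if everyone obeys;
- $3\rho+2\delta$, if $i$ obeys and some other player does not.

Compare obedience by $i$ with playing $c\ne a_i$. When the others obey, the advantage of obedience is

$$r_i(a_i)+\delta+Q_i(a)-Q_i(c,a_{-i}). \tag{4}$$

When someone else disobeys, the advantage is at least $2\rho+2\delta$, which is no smaller than (4). The conditional expectation of (4) given $a_i$ is at least $\delta$. Thus obedience is optimal for $i$ whatever the others do, and strictly so if $\delta>0$.

Given that these players obey, disobedience by player $n$ raises each of its payments by at least $2\rho+\delta$ and raises $Q_n$ by at most $\rho$. So obedience is optimal for player $n$ too, strictly if $\delta>0$. Under obedience $u_i=M_i(x)+\delta$ for $i<n$, which gives the formula. □

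Call the plans $y(x,\delta)$ with $\delta>0$ *strict*. For a strict plan $y$, the equilibrium value $F_j(y)$ does not depend on the preceding offers. Its supremum over strict plans is $f_j$.

**Lemma 3.** *Every subgame-perfect equilibrium of $\Gamma(Q)$ has payoffs $\operatorname{val}(Q)$. For each $a^*\in\arg\max Q_0$, there is one in which $a^*$ is played.*

*Proof.* Let $t(y)$ be the amount that player $j$ receives from player $j-1$ if $y$ is adopted, with $t=0$ for $j=1$. Later offers are transfers among players $j,\dots,n$, so this group's total payoff is $F_j+t(y)$.

*Uniqueness.* Fix an equilibrium. We prove two claims by downward induction on $j$, for every subgame that starts with the offer or adoption decision of player $j$.

(i) Player $j$ expects at least $F_j(y)+t(y)-f_{j+1}$ for every strict $y$. In particular, it expects at least $f_j-f_{j+1}$.

(ii) If the offer to $j$ names a strict plan $y$ with $F_j(y)+t(y)>f_j$, then $y$ is adopted with probability one.

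For $j=n$, claim (i) holds because player $n$ can adopt $y$. For $j<n$, let player $j$ offer $f_{j+1}-F_{j+1}(y)+\xi$ for $y$, where $\xi>0$. This amount is positive by Lemma 1. By (ii) for $j+1$, the plan $y$ is adopted, and player $j$ receives $F_j(y)+t(y)-f_{j+1}-\xi$. Letting $\xi\to0$ proves (i).

For (ii), add the guarantee (i) for player $j$ to the guarantees $f_k-f_{k+1}$ of the players $k>j$. The group expects at least $F_j(y)+t(y)$. It receives exactly this if $y$ is adopted. If another plan is adopted, the offer to $j$ pays nothing, and by Lemma 1 the group receives at most $f_j$, which is strictly less. Hence $y$ is adopted with probability one.

In the whole game, each player $j$ therefore expects at least $f_j-f_{j+1}$. These guarantees sum to $f_1=\max Q_0$, the largest possible total. So each holds with equality.

*Existence.* For each plan, fix a Nash equilibrium of step 3, choosing obedience whenever it is one. Then $F_j$ is a function of the plan, and by Lemmas 1 and 2 it attains its maximum $f_j$.

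On receiving $t$, let player $j$ select a maximizer $y$ of $F_j+t$, breaking ties in favor of the plan named in the offer. Player 1 selects $y(a^*,0)$. If $j<n$, player $j$ offers $f_{j+1}-F_{j+1}(y)$ for $y$. If $j=n$, it adopts $y$, which is optimal.

The prescribed offer makes $y$ a maximizer for player $j+1$, so all later players select it too. Player $j$ thus receives $\max(F_j+t)-f_{j+1}$. After any other offer $t'$, the adopted plan $y'$ maximizes $F_{j+1}+t'$. Then $t'(y')\ge f_{j+1}-F_{j+1}(y')$, and player $j$ receives at most $F_j(y')+t(y')-f_{j+1}$. No deviation is profitable. □

Play in this equilibrium is simple. Player $n$ suggests $a^*$ and pays each other player its gain from its best deviation. Each player $j<n$ pays $\sum_{i=1}^{j}(M_i(a^*)-\operatorname{val}_i(Q))$ to its successor.

For example, take a prisoner's dilemma with payoffs $(2,2)$ for mutual cooperation, $(0,0)$ for mutual defection, and $4$ and $-1$ for a lone defector and its victim. Then $f_1=4$ and $f_2=3$. Player 1 pays 3 for the cooperative plan, and the plan pays it 2 for cooperating. Both cooperate, and the payoffs are $(1,3)$.

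### The Infinite Horizon

Describe a value function by the coordinates $(W_0,W_1,\dots,W_{n-1})$, where $W_0=\sum_{i=1}^nW_i$ replaces $W_n$. Let

$$K=1+\frac4{1-\gamma},\qquad \|W\|=\max_{0\le j<n}K^{-j}\|W_j\|_\infty .$$

We use the same norm for $Q$ functions and payoff vectors. Define $\Phi W(h)=\operatorname{val}(Q^W(h,\cdot))$.

**Lemma 4.** *For all $Q$ and $Q'$,*

$$\gamma\,\|\operatorname{val}(Q)-\operatorname{val}(Q')\|\le\tfrac{1+\gamma}2\,\|Q-Q'\|.$$

*Consequently $\Phi$ is a contraction with modulus $(1+\gamma)/2$ on bounded functions of histories.*

*Proof.* Put $d_i=\|Q_i-Q_i'\|_\infty\le K^i\|Q-Q'\|$. Coordinate 0 of $\operatorname{val}(Q)$ is $\max Q_0$, which changes by at most $d_0$.

By (2), $f_j$ depends only on $Q_0,\dots,Q_{j-1}$ and is 1-Lipschitz in each. So for $1\le j<n$, the change in $f_j-f_{j+1}$ is at most

$$d_j+2\sum_{0\le i<j}d_i\le K^j\Big(1+\frac2{K-1}\Big)\|Q-Q'\|.$$

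The first claim follows because $\gamma\big(1+\frac{1-\gamma}2\big)\le\frac{1+\gamma}2$. The second follows because (1) gives $\|Q^W-Q^{W'}\|\le\gamma\|W-W'\|$. □

**Algorithm 1** Chain value iteration

1. Compute $V^*$ by linear programming. Set $W_0=V^*$ and $W_1=\dots=W_{n-1}=0$.
2. Repeat $T$ times: solve the programs (2) for $Q^W(s,\cdot)$ at every state, and set $W\leftarrow\Phi W$.
3. Return $W$ and, for each state, the play from Lemma 3 for $Q^W(s,\cdot)$.

*Proof of Theorem 1.* By Lemma 4 and Banach's theorem, $\Phi$ has exactly one bounded fixed point $W^*$. Since $\Phi$ preserves functions of the current state, $W^*$ is such a function. Playing the equilibrium of Lemma 3 at each state proves (a).

By Lemma 3, the value function of any equilibrium is a fixed point of $\Phi$, so it equals $W^*$. Coordinate 0 of the fixed point equation is the Bellman equation for $V^*$. Hence $\sum_iW_i^*=V^*$, which proves (b).

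For (c), take

$$T=O\!\left(\frac{n\log K+\log(2+R_{max}/\epsilon)}{1-\gamma}\right).$$

The initial residual $\|\Phi W-W\|$ is at most $\mathrm{poly}(n)R_{max}/(1-\gamma)$. The ordinary maximum norm over all $n$ players is at most $nK^{n-1}$ times our norm. So Lemma 4 makes both $W-W^*$ and $\Phi W-W$ at most $\xi=\epsilon(1-\gamma)/2$ in every entry. This remains true if coordinates $1,\dots,n-1$ are rounded to polynomially many bits after each iteration, since a contraction accumulates such errors only as a geometric series. The running time is therefore polynomial.

Coordinate 0 remains exactly $V^*$, so the returned policy is exactly efficient. Evaluated with continuation values $W$, one period of compliance is worth $\Phi W$, and no deviation within a period is profitable. Telescoping over periods, compliance from state $s$ yields at least $W_i(s)-\xi/(1-\gamma)$, while any strategy yields at most $W_i(s)+\xi/(1-\gamma)$. In a subgame that starts within a period, we use optimality in that period and these bounds for the continuation. No deviation gains more than $2\xi/(1-\gamma)=\epsilon$. □

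In a two-player zero-sum game, $\operatorname{val}_1$ is the minimax value, and Algorithm 1 is the value iteration of Shapley (1953). Removing the dependence on $1/(1-\gamma)$ would thus give a polynomial-time algorithm for approximating the values of zero-sum stochastic games with $\gamma$ written in binary.

### Learning the Values

Without incentives, value iteration can cycle in general-sum games (Zinkevich, Greenwald, and Littman 2005), and the convergence theorem for Nash Q-learning needs restrictive assumptions (Hu and Wellman 2003). Under the chain protocol no assumption on the game is needed.

**Corollary 1.** *After the $k$-th trial of $(s,a)$, with observed next state $s'$, update for every $i$*

$$Q_i(s,a)\leftarrow\big(1-\tfrac1k\big)Q_i(s,a)+\tfrac1k\big(G_i(s,a)+\gamma\operatorname{val}_i(Q(s',\cdot))\big).$$

*If every pair is tried infinitely often, then $Q\to Q^{W^*}$ almost surely.*

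*Proof.* Tsitsiklis (1994, Theorem 3) shows that such asynchronous updates converge to the fixed point of their mean map under two conditions. The map must be a contraction in a weighted maximum norm. The noise must be conditionally centered, with variance $O(1+\|Q\|^2)$. In the coordinates $(Q_0,\dots,Q_{n-1})$, Lemma 4 gives the first condition. The second holds because $\operatorname{val}$ is Lipschitz. □

## Direct Incentives

We now ask what happens without the chain. Suppose the game is *turn-based*: at each state only one designated *mover* $m=m(s)$ chooses an action. A player is an *agent* if it is the mover somewhere, and an *interested party* otherwise.

In the *direct protocol*, the players $j\ne m$ simultaneously post incentives $\Delta_j(s,a)\ge0$, payable to the mover, who then acts. Write $\Delta=\sum_{j\ne m}\Delta_j$ and $\Delta_{-j}=\Delta-\Delta_j$. We suppress $s$ where it is clear, and unmarked maxima and minima range over actions.

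**Definition 3.** Fix stationary incentive functions and a stationary, possibly randomized, policy. Let $W$ be the resulting values net of payments, and let $Q=Q^W$. They form a *direct $\epsilon$-equilibrium* if at every state

$$W_m\ge\max(Q_m+\Delta)-\epsilon, \tag{5}$$

$$W_j\ge\max(Q_j+Q_m+\Delta_{-j})-\max(Q_m+\Delta_{-j})-\epsilon\qquad\forall j\ne m. \tag{6}$$

To induce action $a$, player $j$ must pay at least $\max(Q_m+\Delta_{-j})-(Q_m+\Delta_{-j})(a)$, and any larger amount suffices. So for $\epsilon=0$, these are exactly the conditions for a stationary subgame-perfect equilibrium with nonrandom offers. We call this a *direct equilibrium*.

Direct equilibria can be inefficient. If an action costs the agent 3 and is worth 2 to each of two parties, then offering nothing is an equilibrium. An efficient one nevertheless exists.

**Theorem 2.** *(a) Every turn-based game has an efficient direct equilibrium with a deterministic policy, and finding one is in PPAD.*

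*(b) With one agent, one can be computed in polynomial time by solving $n$ MDPs. In it, no interested party gains by committing to a different incentive function on all states and letting the agent replan.*

*(c) With two agents, one can be computed by solving $n-1$ MDPs and one two-player zero-sum turn-based game. Conversely, any direct equilibrium of such a zero-sum game gives its minimax values.*

*Proof.* Let $\mathcal K$ be the nonempty polytope of value functions with $\sum_iW_i=V^*$ and all $W_i\ge-R_{max}/(1-\gamma)$. For $W\in\mathcal K$, the gap

$$g_0(s,a)=V^*(s)-\sum_iQ_i(s,a)$$

is nonnegative and does not depend on $W$. At each state, define for $j=1,\dots,n$ in turn, with $j\neq m$,

$$w_j=\min(Q_j+g_{j-1}),\qquad g_j=g_{j-1}-(w_j-Q_j)^+,\qquad \Delta_j=(Q_j-w_j)^+. \tag{7}$$

For the mover, set $g_m=g_{m-1}$ and $w_m=V^*(s)-\sum_{j\ne m}w_j$. Then $g_0\ge g_1\ge\dots\ge g_n\ge0$. Summing the identity $\Delta_j=Q_j-w_j+(w_j-Q_j)^+$ gives

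$$Q_m+\Delta=w_m-g_n. \tag{8}$$

Let $a^*$ be an action with $g_0(a^*)=0$. By (8), it is optimal for the mover and gives it $w_m$. Since $Q_j(a^*)\ge w_j$, it gives every other player $w_j$.

At an action attaining the minimum in (7), we have $\Delta_j=0$ and $g_j=0$, hence $g_n=0$. At every action we have $Q_j-\Delta_j\le w_j$, with equality at $a^*$. Together with (8), these facts give

$$\max(Q_m+\Delta_{-j})=w_m,\qquad \max(Q_j+Q_m+\Delta_{-j})=w_j+w_m. \tag{9}$$

Let $\Psi$ be the map $W\mapsto w$. At a fixed point of $\Psi$, $W$ is the true value of playing $a^*$ under these incentives. Then (8) and (9) give (5) and (6) with $\epsilon=0$.

(a) Every player has $w_i\ge\min Q_i\ge-R_{max}/(1-\gamma)$. So $\Psi$ maps $\mathcal K$ continuously into itself, and Brouwer's theorem gives a fixed point. The map is computed by a polynomial-size circuit of additions, maxima, minima and multiplications by rational constants. Finding an exact fixed point of such a map on a polytope is in PPAD (Etessami and Yannakakis 2010).

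(b) Number the agent $n$. For $j<n$, the fixed point equation is

$$W_j(s)=\min_a\big[G_j(s,a)+g_{j-1}(s,a)+\gamma P_{s,a}W_j\big].$$

Here $g_{j-1}$ depends only on $V^*,W_1,\dots,W_{j-1}$. These are therefore Bellman equations that can be solved in order. Each solution multiplies the common denominator by a factor of polynomial bit length, so all numbers have polynomial size.

By (9), $W_n$ is the optimal value for the reward $G_n+\Delta_{-j}$, and $W_j+W_n$ is the optimal value for $G_j+G_n+\Delta_{-j}$. Whatever nonnegative incentives party $j$ commits to, the agent obtains at least $W_n$, and the two together obtain at most $W_j+W_n$. So $j$ obtains at most $W_j$.

(c) Number the agents $n-1$ and $n$, and compute $W_1,\dots,W_{n-2}$ as in (b). Put $Z=V^*-\sum_{j=1}^{n-2}W_j$ and $U=W_{n-1}$, so that $W_n=Z-U$. The remaining equation is

$$U(s)=\begin{cases}\min_a\big[G_{n-1}+g_{n-2}+\gamma P_{s,a}U\big],& m(s)=n,\\[2pt] \max_a\big[Z(s)-G_n-g_{n-2}-\gamma P_{s,a}Z+\gamma P_{s,a}U\big],& m(s)=n-1.\end{cases}$$

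This is the value equation of a zero-sum turn-based game.

Conversely, in a two-player zero-sum game, (5) and (6) give $W_m\ge\max Q_m$ and $W_j\ge-\max Q_m$. The values sum to zero, so both are equalities. They are the minimax equations. □

For fixed $\gamma$, the algorithm in (c) runs in polynomial time (Hansen, Miltersen, and Zwick 2013).

## Hardness with Three Agents

A mover can collect from two other players at once. Its value can therefore respond to continuation values with slope $2\gamma$, and this determines the complexity.

**Theorem 3.** *Consider three-player turn-based games with a fixed rational discount factor $\gamma$.*

*(a) If $\gamma<1/2$, an efficient direct $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) If $\gamma>1/2$, there is a constant $\epsilon>0$ for which finding a direct $\epsilon$-equilibrium is PPAD-complete. This holds even with deterministic transitions, at most five actions per state, and rewards that are bounded by a constant and sum to zero.*

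*Proof of (a).* Let $i<j$ be the non-movers and put $\mu_k=\min(Q_k+g_0)$. Since $Q_i+Q_j+g_0=V^*-Q_m$, the construction (7) gives

$$w_i=\mu_i,\qquad w_j=\min\{\mu_j,\ V^*-\max Q_m-\mu_i\},\qquad w_m=\max\{V^*-\mu_i-\mu_j,\ \max Q_m\}.$$

So $\Psi$ is a $2\gamma$-contraction on $\mathcal K$ in the maximum norm. Iterate until $\|\Psi W-W\|_\infty\le\xi$. The true values of the resulting policy and incentives are within $\xi/(1-\gamma)$ of $W$. By (8) and (9), conditions (5) and (6) hold with error $O(\xi)$. □

For (b), we show that equilibrium values must approximately solve a system of equations, and that such systems are hard.

**Lemma 5.** *In a direct $\epsilon$-equilibrium of a three-player game whose rewards sum to zero, every non-mover $i$ satisfies*

$$\min Q_i-\epsilon\le W_i\le\min Q_i+2\epsilon.$$

*Proof.* For the lower bound, evaluate the first maximum in (6) at a maximizer of the second. For the upper bound, let $j$ be the other non-mover. Adding (5) to (6) for $j$, and using that incentives are nonnegative, gives

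$$W_j+W_m\ge\max(Q_j+Q_m)-2\epsilon=-\min Q_i-2\epsilon.$$

The left side equals $-W_i$. □

A *network* is a finite set of elements, possibly with cycles. Each element $e$ has a set $I(e)$ of one or two input elements and a rational bias $b_e\in[-1,1]$. An *$\eta$-solution* is a real vector $z$ with

$$\Big|z_e-\max\big\{-1,\ b_e-2\gamma\min_{u\in I(e)}z_u\big\}\Big|\le\eta\qquad\forall e. \tag{10}$$

**Lemma 6.** *For $1/2<\gamma<1$ and $\eta=(2\gamma-1)/16$, finding an $\eta$-solution is PPAD-hard.*

*Proof.* We reduce from PURE-CIRCUIT, which is PPAD-complete (Deligkas et al. 2022). In that problem each node is the output of exactly one gate. The nodes must be assigned values in $\{0,1,\bot\}$ subject to two kinds of gate:

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

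Represent each node by an element. Read $z\ge1/2$ as 0, $z\le-1/2$ as 1, and anything else as $\bot$.

An *amplifier* is a path of at least $1/\eta$ elements, each with one input and zero bias. Suppose the input to such an element has magnitude $t\ge1/8$. Its output then has the opposite sign and magnitude at least

$$\min\{1,2\gamma t\}-\eta\ge\min\{1-\eta,\ t+\eta\}.$$

So an amplifier turns magnitude at least $1/8$ into magnitude at least $1/2$. It preserves the sign if its length is even and reverses it otherwise.

For NOR, feed both inputs to an element of zero bias. Its value is at most $-3/8$ if both inputs read 0, and at least $3/8$ if one reads 1. Follow it by an amplifier of even length.

For PURIFY with input $u$, use two elements with biases $1/4$ and $-1/4$, each followed by an amplifier of odd length. If $|z_u|\ge1/2$, both elements have magnitude at least $1/8$ and the sign opposite to $z_u$, so both outputs copy the input. In any case, $z_u\le0$ makes the first element at least $1/8$, and $z_u\ge0$ makes the second at most $-1/8$. So some output is in $\{0,1\}$. □

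*Proof of Theorem 3(b).* Membership follows from Theorem 2(a). For hardness, take a network and set

$$C=1+\frac2{1-\gamma},\qquad \epsilon=\frac{\eta(1-\gamma)^2}{60},\qquad\sigma=\frac{4\epsilon}{1-\gamma}\le\frac12 .$$

The game has an absorbing sink with one action, zero rewards and mover 1. For each element $e$ and each $m\in\{1,2,3\}$, it has a state $(e,m)$ with mover $m$ and the following actions.

- `stop` leads to the sink and gives each non-mover the reward $1/2$.
- `read`$(i,u)$, for each non-mover $i$ and each $u\in I(e)$, leads to $(u,i)$. It gives $-b_e/2$ to player $i$ and $C$ to the other non-mover.

The mover's reward is always minus the sum of the other two. Fix a direct $\epsilon$-equilibrium.

*Preliminary bounds.* At the sink, Lemma 5 gives $|W_i|\le2\epsilon/(1-\gamma)$ for the non-movers, so all three values have magnitude at most $\sigma$.

Let $\mu$ be the least value of any player at any state. A non-mover's reward is always at least $-1/2$, and the mover always has an action with reward at least $-1$. Lemma 5 and (5) give $\mu\ge-1+\gamma\mu-\epsilon$, so $\mu\ge-2/(1-\gamma)$. An action that gives a non-mover the reward $C$ thus has $Q$ value at least 1 for that player. This is no less than the $Q$ value of `stop`.

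*The equations.* Put $z_{e,m}=W_m(e,m)$ and

$$\phi_{e,i}=\max\Big\{-\tfrac12,\ \tfrac{b_e}2-\gamma\min_{u\in I(e)}z_{u,i}\Big\}.$$

For a non-mover $i$ at $(e,m)$, the minimum of $Q_i$ is attained at `stop` or at some `read`$(i,u)$. So it is within $\sigma$ of $-\phi_{e,i}$. By Lemma 5 and the zero-sum property,

$$\Big|z_{e,m}-\sum_{i\ne m}\phi_{e,i}\Big|\le2\sigma+4\epsilon\le3\sigma. \tag{11}$$

*The three copies agree.* Let $d=\max_{e,m,m'}|z_{e,m}-z_{e,m'}|$. Then $|\phi_{e,m}-\phi_{e,m'}|\le\gamma d$. Subtracting (11) for $m$ and $m'$ cancels the third player's term and gives $d\le\gamma d+6\sigma$. Hence $d\le6\sigma/(1-\gamma)$, and

$$|z_{e,1}-2\phi_{e,1}|\le3\sigma+2\gamma d\le\frac{15\sigma}{1-\gamma}=\eta .$$

This is (10) for $z_e=z_{e,1}$. These numbers are obtained from the equilibrium by policy evaluation, so Lemma 6 completes the proof. □

Every policy is efficient in these instances. The whole difficulty lies in finding payments from which nobody wants to deviate. Under the chain protocol, the same instances are solved in polynomial time.

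## Discussion: Environment Design

Theorem 1 shows that efficiency among well-informed parties does not require a planner who enforces outcomes. It is enough to have a fixed order of offers, a device for private suggestions, and promises that bind for one period. The theorem has limits, and each suggests a further question.

- **Limited incentives.** We impose no budgets. The promises in Lemma 2 must be credible, including those that are never paid. Hard budgets can rule out efficiency even with one teacher.
- **Unknown rewards.** The rules of the protocol do not depend on anyone's rewards, but the equilibrium analysis assumes that the players know the game. Corollary 1 covers learning from observed rewards and transitions. It does not cover strategic concealment.
- **Hidden actions.** Our incentives depend on actions. If they can depend only on states that are reached at random, moral hazard can prevent efficiency.
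- **Memory of offers.** We do not claim uniqueness among equilibria that reward or punish the offers of earlier periods.
- **The boundary case.** Theorem 3 leaves $\gamma=1/2$ open.

## Conclusions

We studied policy teaching when every participant can teach the others. If offers follow a fixed chain, every stochastic game has unique and efficient stationary equilibrium values, and value iteration and Q-learning both converge to them. If offers go directly to the mover, efficient equilibria still exist in turn-based games. For a fixed discount factor they are easy to find with one or two agents and any number of interested parties, but PPAD-complete to find with three agents once $\gamma>1/2$.
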